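\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\CT}{C_{\mathcal T}}
\newcommand{\Ls}{\mathcal L^{*,\mu}_{b,\Sigma}}
\newcommand{\Qh}{\widehat Q^*}
\newcommand{\Qb}{\overline Q}
\newcommand{\ea}{\varepsilon_{\mathrm{app}}}
\newcommand{\er}{\varepsilon_{\mathrm{res}}}

\title{PhiBE-Q-Learning from One Inequality:\\
A Short Proof of Accuracy and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we simplify the analysis of the continuous-time Q-learning algorithm of \citet{zhu2026}. Its main guarantee says that, with linear features, the Galerkin equation has a unique solution, that this solution obeys an explicit error bound, and that the population iteration converges to it geometrically. We obtain all of these statements from one inequality for the projected Bellman residual, with the original assumptions, step sizes and rate.

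The proof uses no auxiliary lemma and no fixed-point theorem. The error bound needs no argument of its own: it is the uniqueness estimate evaluated at one point. It therefore does not rely on the equation satisfied by the optimal $Q$-function, and it also compares the PhiBE iterates directly with the true optimum.
\end{abstract}

\section{Introduction}

Q-learning \citep{watkins1992} can learn from data collected by an arbitrary behavior policy. When the state follows a stochastic differential equation, however, the gaps between action values close as the sampling interval shrinks \citep{baird1994,tallec2019,jia2023}. \citet{zhu2026} avoids this collapse with a continuous-time $Q$-function that solves an equation with no other unknown, and computes it by a preconditioned Galerkin iteration. The main theoretical result of that paper is the guarantee for this iteration. It is stated in two halves, Theorem~3.5 on solvability and accuracy and Theorem~3.6 on convergence, and we prove both.

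The question addressed here is how little is needed to establish this guarantee.

The existing proof has five stages. It derives a Lipschitz estimate by duality, shows that an auxiliary Bellman map is a contraction, and invokes the Banach fixed-point theorem. It then bounds the error by projecting the exact Bellman equation, subtracting the Galerkin equation, and splitting the nonlinear term at the best approximation. Finally, it analyzes one step of the iteration.

We work with the projected residual $R$ alone. The Galerkin equation is $R(Q)=0$, the algorithm is $Q\mapsto Q+\alpha R(Q)$, and the consistency term in the error bound is the norm of a value of $R$. One integration by parts gives
\[
\|R(Q)-R(P)+\beta(Q-P)\|\le \CT\|Q-P\|,
\]
where $\beta$ is the discount rate and $\CT<\beta$. Each conclusion then follows from a suitable choice of $Q$ and $P$. This inequality is a rewriting of Zhu's Lipschitz estimate, and our treatment of one iteration step also follows hers. The simplification concerns the three stages in between, which become a few lines that include a full existence proof.

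\textbf{Contributions.}
\begin{itemize}
\item We give a single self-contained proof of Theorems~3.5 and~3.6 of \citet{zhu2026}. Beyond inner-product geometry, it uses only that a continuous function on a compact set has a minimum.
\item We show that the exact Bellman equation plays no role in the error bound. This gives an estimate for the PhiBE iteration that does not require the PhiBE equation itself to be solvable.
\end{itemize}

\subsection{Related work}

\subsubsection{Projected Bellman equations}
Contraction of a projected Bellman map is the standard route to error bounds with linear features \citep{tsitsiklis1997}. For discrete-time Q-learning, \citet{lim2025} give conditions for solvability using the theorems of Brouwer and Banach. The squared norm of the projected residual is the objective of the gradient temporal-difference methods of \citet{sutton2009}. We minimize the same quantity, but only to prove existence.

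\subsubsection{Continuous-time RL and PhiBE}
PhiBE replaces the unknown drift and diffusion by moments of observed increments \citep{zhu2024,zhu2025}. Subsequent off-policy work treats policy iteration with finitely many samples \citep{yao2026a} and linear-quadratic problems \citep{yao2026b}. \citet{mou2026} uses ellipticity to study a projected equation for a pair of value and advantage functions. These works concern other algorithms or hypotheses. The only earlier proof of the present theorem that we know is the original one.

\subsubsection{Classical nonlinear equations}
The devices we use are classical. Our inequality says that $-R$ is near $\beta I$ in the sense of \citet{campanato1996}. Inequalities of a similar kind underlie the analysis of HJB equations by \citet{smears2014}, and damped residual iterations go back to \citet{zarantonello1960}. Bounding the distance between two points by their residuals is the idea behind the fundamental contraction inequality of \citet{palais2007}. Finding a solution by minimizing a displacement is the textbook proof of the compact case of the theorem of \citet{edelstein1962}; see also \citet{boyd1968}. What we add is the observation that, once the problem is written in terms of $R$, the same lower bound supplies the compactness, the uniqueness and the error estimate.

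\subsection{Notation and Organization}

\paragraph{Notation.}
The state space is $\mathcal S$, the action space is $\mathcal A$, and $\mu$ is the probability density of the data on $\mathcal S\times\mathcal A$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. A function of $s$ is viewed as constant in $a$, and all derivatives are taken in $s$.

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the equation and the algorithm. Section~\ref{sec:known} contains the theorem and its proof, and Section~\ref{sec:unknown} applies it to PhiBE. Section~\ref{sec:example} gives an example in which the rate is attained.

\section{Preliminary}\label{sec:prelim}

The setting in this section and Assumption~\ref{ass} below are those of \citet{zhu2026}.

\subsection{The continuous-time $Q$-equation}
Consider the dynamics $ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t$, a discount rate $\beta>0$, and a reward $r\in L^2(\mu)$, for instance a bounded one. With $\Sigma=\sigma\sigma^\top$, put
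\[
\cL_{b,\Sigma}=b\cdot\nabla+\tfrac12\Sigma:\nabla^2,\qquad
V_Q(s)=\max_{a\in\mathcal A}Q(s,a),\qquad
\cT Q=\cL_{b,\Sigma}V_Q .
\]
The optimal $Q$-function $Q^*$ solves
\begin{equation}\label{eq:bellman}
r+\cT Q^*-\beta Q^*=0 .
\end{equation}

\subsection{The Galerkin iteration}
Fix features $\Phi=(\phi_1,\dots,\phi_p)^\top$ in $L^2(\mu)$, and let
\[
\cV=\{\Phi^\top\theta:\theta\in\mathbb R^p\},\qquad
G=\langle\Phi,\Phi^\top\rangle,\qquad
\|\theta\|_G^2=\theta^\top G\theta=\|\Phi^\top\theta\|^2 .
\]
Because a maximum over actions is sensitive to null sets, $Q\in\cV$ means that $Q=\Phi^\top\theta$ at every point. For the algorithm to be defined, each $Q\in\cV$ is required to have a finite, attained maximum $V_Q\in C^2$ with $\cT Q\in L^2(\mu)$. When $G$ is invertible, the orthogonal projection onto $\cV$ is $\Pi_\Phi f=\Phi^\top G^{-1}\langle f,\Phi\rangle$, and the algorithm with step size $\alpha$ is
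\begin{equation}\label{eq:algo}
\theta_{n+1}=\theta_n+\alpha G^{-1}\langle r+\cT Q_n-\beta Q_n,\Phi\rangle,
\qquad Q_n=\Phi^\top\theta_n .
\end{equation}

\begin{definition}[Projected residual]
The map $R:\cV\to\cV$ is given by
\[
R(Q)=\Pi_\Phi(r+\cT Q-\beta Q).
\]
\end{definition}

Thus the Galerkin equation $\langle r+\cT Q-\beta Q,\Phi\rangle=0$ reads $R(Q)=0$. Multiplying \eqref{eq:algo} by $\Phi^\top$ turns it into $Q_{n+1}=Q_n+\alpha R(Q_n)$.

\section{Analysis of PhiBE Q-Learning}

\subsection{Known dynamics}\label{sec:known}

\paragraph{Constants.}
The adjoint of the generator with respect to $\mu$ is
\[
\Ls g=\frac1\mu\Big[-\nabla\cdot(bg\mu)+\frac12\sum_{j,k}\partial_{s_j}\partial_{s_k}(\Sigma_{jk}g\mu)\Big]
\]
on $\{\mu>0\}$, extended by zero. Define
\[
C_{\max}=\sup_{\substack{Q,P\in\cV\\ Q\ne P}}\frac{\|V_Q-V_P\|}{\|Q-P\|},\qquad
C_{\cL^*}=\sup_{\substack{g\in\cV\\ g\ne0}}\frac{\|\Ls g\|}{\|g\|},\qquad
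\CT=C_{\max}C_{\cL^*}.
\]

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] $G$ is positive definite.
\item[(A2)] $\langle\cL_{b,\Sigma}V_Q,g\rangle=\langle V_Q,\Ls g\rangle$ for all $Q,g\in\cV$. Both $C_{\max}$ and $C_{\cL^*}$ are finite, and $\CT<\beta$.
\end{itemize}
\end{assumption}

\begin{theorem}[Accuracy and convergence]\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item The Galerkin equation has exactly one solution $\Qh=\Phi^\top\theta^*$ in $\cV$, and
\begin{equation}\label{eq:dist}
\|Q-\Qh\|\le\frac{\|R(Q)\|}{\beta-\CT}\qquad\text{for all }Q\in\cV .
\end{equation}

\item Let $Q^*\in L^2(\mu)$, and set
\[
\Qb=\Pi_\Phi Q^*,\qquad
\ea=\inf_{Q\in\cV}\|Q-Q^*\|,\qquad
\er=\|\Pi_\Phi(r+\cT\Qb-\beta\Qb)\| .
\]
Then
\begin{equation}\label{eq:error}
\|\Qh-Q^*\|\le\sqrt{\ea^2+\frac{\er^2}{(\beta-\CT)^2}}\le\ea+\frac{\er}{\beta-\CT}.
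\end{equation}
If $Q^*\in\cV$, then $\Qh=Q^*$.

\item Let $0<\alpha<2/(\beta+\CT)$. Then $q(\alpha):=|1-\alpha\beta|+\alpha\CT<1$, and from any $\theta_0$ the iterates \eqref{eq:algo} satisfy
\begin{equation}\label{eq:rate}
\|\theta_n-\theta^*\|_G=\|Q_n-\Qh\|\le q(\alpha)^n\|Q_0-\Qh\| .
\end{equation}
The smallest value of $q$ is $q(1/\beta)=\CT/\beta$.
\end{enumerate}
\end{theorem}

Parts~1 and~2 contain Theorem~3.5 of \citet{zhu2026}, whose bound is the last expression in \eqref{eq:error}. Part~3 is Theorem~3.6 there. Since the algorithm computes $R(Q_n)$ at every step, \eqref{eq:dist} also serves as a stopping rule.

\begin{proof}
For $Q,P\in\cV$, let $g=R(Q)-R(P)+\beta(Q-P)$. Then $g=\Pi_\Phi\cL_{b,\Sigma}(V_Q-V_P)$, so (A2) and the Cauchy--Schwarz inequality give
\[
\|g\|^2=\langle\cL_{b,\Sigma}(V_Q-V_P),g\rangle=\langle V_Q-V_P,\Ls g\rangle\le\CT\|Q-P\|\,\|g\| .
\]
Hence
\begin{equation}\label{eq:key}
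\|R(Q)-R(P)+\beta(Q-P)\|\le\CT\|Q-P\|,\tag{$\star$}
\end{equation}
and, by the triangle inequality,
\begin{equation}\label{eq:two}
(\beta-\CT)\|Q-P\|\le\|R(Q)-R(P)\|\le(\beta+\CT)\|Q-P\| .
\end{equation}

\emph{Part 1.} By \eqref{eq:two}, $\|R(Q)\|$ is continuous and tends to infinity with $\|Q\|$. It therefore has a minimizer $P$ on the finite-dimensional space $\cV$. For $Q=P+R(P)/\beta$, minimality and \eqref{eq:key} give
\[
\|R(P)\|\le\|R(Q)\|\le\frac{\CT}{\beta}\|R(P)\| ,
\]
so $R(P)=0$. With $\Qh:=P$, the left half of \eqref{eq:two} is \eqref{eq:dist}, which also shows that $R$ has no other zero.

\emph{Part 2.} The function $\Qb-Q^*$ is orthogonal to $\cV$ and has norm $\ea$, so $\|\Qh-Q^*\|^2=\ea^2+\|\Qb-\Qh\|^2$. Now take $Q=\Qb$ in \eqref{eq:dist}. If $Q^*\in\cV$, then $R(Q^*)=0$ by \eqref{eq:bellman}, and so $Q^*=\Qh$.

\emph{Part 3.} The error $e_n=Q_n-\Qh$ satisfies
\[
e_{n+1}=(1-\alpha\beta)e_n+\alpha\big(R(Q_n)+\beta e_n\big).
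\]
Taking $(Q,P)=(Q_n,\Qh)$ in \eqref{eq:key} gives $\|e_{n+1}\|\le q(\alpha)\|e_n\|$, and \eqref{eq:rate} follows. Finally, $q(\alpha)$ is the larger of the decreasing function $1-\alpha(\beta-\CT)$ and the increasing function $\alpha(\beta+\CT)-1$. Both are less than $1$ on the stated interval, and they cross at $\alpha=1/\beta$.
\end{proof}

Table~\ref{tab} shows what has become of each stage of the original argument.

\begin{table}[ht]
\centering\small
\caption{The two proofs, stage by stage.}\label{tab}
\begin{tabular}{p{0.47\textwidth}p{0.45\textwidth}}
\toprule
\citet{zhu2026} & This note\\
\midrule
Lipschitz estimate through the dual description of the norm (Lemma~3.3) & Same estimate, by testing $g$ against itself\\[3pt]
Auxiliary Bellman map and its contraction property (Lemma~3.4) & Not needed\\[3pt]
Banach fixed-point theorem, cited & Existence proved by one substitution in \eqref{eq:key} at a minimizer\\[3pt]
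Projection of \eqref{eq:bellman}, subtraction, splitting at $\cT\Qb$, and absorption & Not needed; put $Q=\Qb$ in \eqref{eq:dist}\\[3pt]
One-step error recursion & Same recursion\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Nonsmooth maxima]
Smoothness of $V_Q$ serves only to define the algorithm, and it can fail when the greedy action switches. In that case one may define $R(Q)\in\cV$ by
\[
\langle R(Q),g\rangle=\langle r-\beta Q,g\rangle+\langle V_Q,\Ls g\rangle\qquad\text{for all }g\in\cV .
\]
This makes sense for measurable $V_Q$, since $\|V_Q\|\le C_{\max}\|Q\|$. The identity $\|g\|^2=\langle V_Q-V_P,\Ls g\rangle$ in the proof now holds by definition. Hence Theorem~\ref{thm:main} holds for $Q_{n+1}=Q_n+\alpha R(Q_n)$, with $\er=\|R(\Qb)\|$, without smoothness of $V_Q$ or the adjoint identity in (A2). The one exception is the last sentence of part~2, which needs that identity for the single function $V_{Q^*}$.
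\end{remark}

\subsection{Unknown dynamics}\label{sec:unknown}

Suppose that we know only the law of the state $s'$ reached from $s$ by holding the action $a$ for a time $\Delta t$. PhiBE-Q-learning runs \eqref{eq:algo} with $(b,\Sigma)$ replaced by
\[
\hat b=\frac{\mathbb E[s'-s\mid s,a]}{\Delta t},\qquad
\hat\Sigma=\frac{\mathbb E[(s'-s)(s'-s)^\top\mid s,a]}{\Delta t}.
\]
Write $\hat R$, $\hat C_{\cT}$ and $\hat q$ for the corresponding residual, constant and rate. As \citet{zhu2026} notes, the theorem carries over to these coefficients, with the solution of the PhiBE equation as the target. Our proof of \eqref{eq:error} did not use \eqref{eq:bellman}, so we may keep the true $Q^*$ as the target instead. Below, $\Qb$, $\ea$ and $\er$ are still defined by the true dynamics.

\begin{corollary}[Distance to the true optimum]
Let $Q^*\in L^2(\mu)$, let $\cL_{\hat b,\hat\Sigma}V_Q\in L^2(\mu)$ for all $Q\in\cV$, and let Assumption~\ref{ass} hold for $(\hat b,\hat\Sigma)$. For $0<\alpha<2/(\beta+\hat C_{\cT})$, the PhiBE iterates satisfy
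\[
\|Q_n-Q^*\|\le\ea+
\frac{\hat q(\alpha)^n\|\hat R(Q_0)\|+\er+\|\cL_{\hat b-b,\hat\Sigma-\Sigma}V_{\Qb}\|}{\beta-\hat C_{\cT}} .
\]
\end{corollary}

The terms in the numerator come from stopping the iteration, from the choice of features, and from the sampling interval, in that order.

\begin{proof}
Let $P$ be the zero of $\hat R$. Then $\|Q_n-Q^*\|\le\hat q(\alpha)^n\|Q_0-P\|+\|P-\Qb\|+\ea$ by \eqref{eq:rate}. Apply \eqref{eq:dist} for $\hat R$ at $Q_0$ and at $\Qb$, and use $\hat R(\Qb)=R(\Qb)+\Pi_\Phi\cL_{\hat b-b,\hat\Sigma-\Sigma}V_{\Qb}$.
\end{proof}

\section{Example}\label{sec:example}

Take $\mathcal S=\mathbb R$, $\mathcal A=[0,1]$, $b=-s$, $\Sigma=2$, $r=0$ and $\beta>1$. Let $\mu$ be standard Gaussian in $s$ and uniform in $a$, and use the single feature $\phi(s,a)=s$. Then $V_Q=Q$ on $\cV$, and
\[
\cL_{b,\Sigma}\phi=-\phi,\qquad \Ls\phi=(2s-s^3)+(s^3-3s)=-\phi .
\]
So Assumption~\ref{ass} holds with $\CT=1$, and $Q_n=(1-\alpha(\beta+1))^nQ_0$. The bound \eqref{eq:rate} is an equality for $\alpha\ge1/\beta$. At $\alpha=2/(\beta+\CT)$ the iterates alternate between $Q_0$ and $-Q_0$, so the step-size interval cannot be enlarged under Assumption~\ref{ass} alone.

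\section{Conclusion}

In this note, we derived the solvability, accuracy and convergence guarantees of PhiBE-Q-learning from the inequality \eqref{eq:key}. Like the original theorem, ours concerns the population iteration and requires $\beta>\CT$. The dynamics enter the estimates only through \eqref{eq:key}, so any smaller constant in that inequality would improve the admissible discount rates, the error bound and the convergence rate together.

\end{document}
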